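# The Exact Storage Cost of Single-Writer and of Randomized Multi-Writer Shared Memory Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much servers must store to emulate shared memory over an asynchronous network whose channels may reorder messages. There are $N>2f$ servers, of which up to $f\ge1$ may crash, and $K$ registers with values in a finite set $\mathcal V$. As in the work of Cadambe, Wang and Lynch, the cost of a server is the logarithm of its number of states, and clients and channels are not charged. Put
$$c=N-2f,\qquad t=\lfloor c/2\rfloor+1,\qquad \kappa=\frac{K+1-1/t}{c}.$$
We prove three results.

- Every regular emulation has total storage cost at least $N(\kappa\log_2|\mathcal V|-4)$. This holds with one writer and one reader, and it allows server gossip, randomization and arbitrary coding.
- For one writer and any fixed number of readers, a deterministic algorithm emulates regular registers with $\kappa\log_2|\mathcal V|+O(1)$ bits per server.
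- For any fixed number of writers and readers, a randomized algorithm emulates atomic registers with $\kappa\log_2|\mathcal V|+O(1)$ bits per server, even if all writers are active at once. It is always safe, and it terminates with probability one against an adaptive adversary.

The $O(1)$ terms depend on $N$, $K$ and the number of clients, but not on $\mathcal V$. For one register, the coefficient $\frac{2N}{N-f+2}$ in the known universal lower bound becomes $\frac{2N}{N-2f+1}$ for odd $N$, and slightly more for even $N$. No further improvement of this coefficient is possible.

## 1 Introduction

Attiya, Bar-Noy and Dolev [5] showed that servers in an asynchronous network can emulate an atomic read-write register if only a minority of them crash. Their algorithm gives every server a full copy of the value. Erasure codes let a server hold a fraction of the value instead, and many emulation algorithms use them [3, 7, 18, 21].

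Coding makes updates delicate. A writer may stop when only some servers have received their new fragments, and a reader must still recover either the old value or the new one. Cadambe, Wang and Lynch [8] showed that this has a price whatever code is used. They proved a storage lower bound for all algorithms, and a larger one, growing with the number of concurrent writes, for a restricted class of write protocols. Their work leaves two matters unresolved: whether the first bound is tight, and whether growth with concurrency is unavoidable outside the restricted class.

We replace the first bound by the exact value, which is larger by a factor of order $N$ when $N=2f+1$. We then show that randomized algorithms attain this value however many writers are active.

## 2 Summary of Results and Comparisons with Related Work

### 2.1 Set up

Throughout, $f\ge1$, $N>2f$, $D=\log_2|\mathcal V|$, and $c,t,\kappa$ are as in the abstract. Note that $t\le c\le 2t-1$. We treat $K\ge 1$ registers together, and [8] corresponds to $K=1$. In that case
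$$\kappa=\frac{2}{c+1}\quad(c\text{ odd}),\qquad\qquad \kappa=\frac{2(c+1)}{c(c+2)}\quad(c\text{ even}).$$

### 2.2 Motivation and Summary - Theorems 4.1 and 5.1

**Motivation.** For one register, the total cost is at least $\frac{2N}{N-f+2}D-o(D)$. If $f\ge2$ and the servers do not gossip, that is, do not send messages to each other, it is at least $\frac{2N}{N-f+1}D-o(D)$ [8]. Both coefficients are less than $4$.

A write and a read may have only $N-2f$ servers in common, which suggests a larger bound. But the servers that a write missed need not remain uninformed. Their messages wait in the channels, and a reader can wait for those messages to arrive.

> **Question 1.** What is the smallest storage cost of a single-writer regular emulation?

**Summary.** It is $\kappa D\pm O(1)$ for the largest server and $N\kappa D\pm O(1)$ in total. Corollary 4.2 gives the lower bound, and Theorem 5.1 gives a matching deterministic algorithm. The table shows the coefficient of $D$ in the total cost for $K=1$.

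| Parameters | Universal bound of [8] | Exact value |
|---|---|---|
| $N=21,\ f=10$ | $3.23$ | $21$ |
| $N=30,\ f=10$ | $2.73$ | $5.5$ |
| $N=2f+1$ | less than $4$ | $2f+1$ |

The formula also shows that the overhead is paid once for the whole memory. Each register after the first adds only $D/c$ to the leading term at each server.

### 2.3 Motivation and Summary - Theorem 6.1

**Motivation.** The third bound of [8] has coefficient $\frac{\nu^*N}{N-f+\nu^*-1}$, where $\nu^*=\min(\nu,f+1)$ and $\nu$ is the number of active writes. It covers writers that treat values as black boxes and send value-dependent messages in one phase. The authors ask the following about general algorithms.

> **Question 2.** If $f$ is proportional to $N$, can the coefficient of $D$ in the total cost be $o(f)$ and independent of $\nu$?

**Summary.** For $N=2f+1$ it cannot, by Corollary 4.2. For $N\ge(2+\varepsilon)f$ it can, if clients may toss coins. For one register, Theorem 6.1 achieves the coefficient $N\kappa<2+4/\varepsilon$ with any fixed number of clients, and this is optimal. The number of clients affects only the additive term.

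### 2.4 Comparison with Prior Storage Cost Bounds

**Lower bounds.** Spiegelman, Cassuto, Chockler and Keidar [18] prove a bound of $\Omega(\min(f,\nu)D)$. They attribute each stored bit to one write, and they charge for data held by other clients. Neither this bound nor the third bound of [8] applies to Theorem 6.1, whose clients use many phases and keep copies of each other's values. Berger, Keidar and Spiegelman [6] study the dependence on the number of readers, again with each stored block belonging to one write.

**Upper bounds.** Wang and Cadambe [19] study multi-version coding, a problem without protocols. For two versions and $c$ contacted servers, they construct a code whose cost is our $\kappa$ for $K=1$, and they prove the lower bound $2/(c+1)$. Both of our algorithms use their code. Zorgui et al. [21] give a single-writer atomic algorithm that stores $D/\lceil c/\nu\rceil$ data bits per server, for $\nu\ge2$, and whose reads terminate if they overlap fewer than $\nu$ writes. For $\nu=2$ and odd $c$, that amount equals $\kappa D$.

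The costs usually quoted for these algorithms omit unbounded version tags. The measure of [8] counts every bit of state, and so do we. The distinction matters: our lower bound uses an execution whose length is exponential in $D$, and we do not claim it when unbounded tags are free.

**Techniques.** The lower bound starts from the critical-point method of [8, 19]. It adds a replay argument, similar in spirit to impossibility proofs for data links with bounded headers [14], and an entropy estimate in the style of Han's inequality. The algorithms separate data from metadata as in [3, 9]. They use Peterson's handshake [16], Herlihy's round-robin helping [11], and Wei and Yavari's idea of passing a value to a slow reader one piece at a time [20]. Consensus has been combined with erasure coding before, for example in [15].

## 3 Preliminaries

The system has servers $1,\dots,N$ and a finite number $M$ of clients. Each node is an automaton with a fixed start state. Channels connect every client with every server, and every two servers. They are reliable and asynchronous, and they may reorder messages. Remark 4.6 treats FIFO channels.

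A step of a node is the receipt of one message, an invocation, or a local step that sends at most one message. A crashed node takes no further steps. A client has at most one pending operation. An execution is *fair* if all nodes that do not crash keep getting turns and receive all messages addressed to them. A *quorum* is a set of $N-f$ servers, so two quorums share at least $c$ servers.

*Safety properties.* Each register has a fixed initial value. A single-writer register is *regular* if every read returns the value of an overlapping write or of the last write that completed before the read began [12]. The initial value counts as a completed write. The memory is *atomic* if all completed operations, and some of the pending ones, can be placed at points in their intervals so that they form a correct sequential history.

*Liveness property.* In every fair execution with at most $f$ server crashes, every operation of a client that does not crash terminates. Any number of clients may crash.

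In a *randomized* algorithm, local steps may toss fair coins. Safety must hold in every execution. Liveness must hold with probability one against every fair adversary that chooses invocations, crashes and the schedule with full knowledge of the past.

### Storage Cost Definition

Let $\mathcal S_i$ be the state set of server $i$, including its buffers, and let $s_i=\log_2|\mathcal S_i|$. As in [8],
$$\mathit{MaxStorage}(A)=\max_i s_i,\qquad \mathit{TotalStorage}(A)=\sum_i s_i .$$
For lower bounds we may assume that every $\mathcal S_i$ is finite.

## 4 A Tight Universal Storage Cost Lower Bound

### 4.1 Statement of Theorem 4.1

**Theorem 4.1.** *Let $A$ be a deterministic or randomized single-writer single-reader algorithm, in the model of Section 3, that emulates $K$ regular registers and satisfies the liveness property. Then every set $U$ of $c+1$ servers has a partition into two nonempty parts such that each part $L$ satisfies*
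$$\sum_{i\in U}s_i-\frac1{|L|}\sum_{j\in L}s_j\ \ge\ \Big(K+1-\frac1{|L|}\Big)D-2(c+1).\tag{1}$$

**Corollary 4.2.** *Every such algorithm satisfies*
$$\mathit{MaxStorage}(A)\ge\kappa D-4,\qquad \mathit{TotalStorage}(A)\ge N(\kappa D-4).$$

*Proof of Corollary 4.2.* Let $U$ consist of $c+1$ servers of smallest cost, and let $m$ be the largest cost in $U$. Let $L$ be the larger part of the partition. If the sizes are equal, take a part with the larger average cost. Write $a$ and $a'$ for the average costs in $L$ and $U\setminus L$. The left side of (1) is
$$R=(|L|-1)a+(c+1-|L|)a'.$$
Since $|L|\ge t$ and $2(c+1)\le4c$, we have $R/c\ge\kappa D-4$. The number $R/c$ is a weighted average of $a$ and $a'$, so $m\ge R/c$. This proves the first inequality.

If the parts differ in size, the weight of $a$ is at least $1/2$. If they have equal size, then $R/c\le a$. In both cases $a+m\ge2R/c$. As $N\ge c+2$,
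$$\sum_{i=1}^N s_i\ \ge\ R+(a+m)+(N-c-2)m\ \ge\ NR/c.\qquad\square$$

### 4.2 Informal Proof Sketch of Theorem 4.1

We build one long execution in which the writer performs every possible update while $f$ servers and the reader sleep. Suppose that $c$ of the other servers are in the same states at two points. At the later point, the adversary can give the sleepers only the messages sent before the earlier point. The reader then cannot tell the two points apart. So the states of these $c$ servers alone determine a legal answer, whatever is waiting in the channels.

Next we consider the $c+1$ ways of omitting one server from $U$. During a write, each of them passes from the old value to the new one. We find a single point at which some of them yield the old value and the others yield the new one. The states of $U$ then determine both values. They are also redundant, because one of the values survives the loss of any one of at least $t$ servers. Measuring this redundancy gives the exact coefficient.

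### 4.3 Formal Proof of Theorem 4.1

#### 4.3.1 Execution $\alpha$

Choose a set $F$ of $f$ servers disjoint from $U$. This is possible because $c+1+f\le N$. Call the reader and the servers in $F$ the *sleepers*. They take no steps in $\alpha$.

A *move* is an invocation or a local step of a node that is not a sleeper. If the step sends a message to a node that is not a sleeper, the move includes the immediate receipt of that message.

The writer goes through all triples $(u,w,z)\in\mathcal V\times\mathcal V\times\mathcal V^{K-1}$. For each triple it writes the entries of $z$ to registers $2,\dots,K$, then writes $u$ to register $1$, and then writes $w$ to register $1$. Schedule the moves fairly. To the active nodes this looks like a fair execution in which the sleepers crashed at the start. By liveness, there is a finite such execution $\alpha$ in which all the writes complete. No node actually crashes in $\alpha$.

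A *point* of $\alpha$ is its start or the end of a move. At a point, every message in transit is addressed to a sleeper. Let $X(P)$ be the vector of states of $U$ at point $P$, and let $X_{-j}(P)$ be this vector without server $j$.

Let $\Lambda(P)\subseteq\mathcal V^K$ consist of the tuples in which each register has the value of its last completed write or of a write pending at $P$. At most one write is pending, so $|\Lambda(P)|\le2$.

#### 4.3.2 Properties of Execution $\alpha$

**Definition 4.3.** Let $j\in U$, and let $x$ be a vector of states of $U\setminus\{j\}$. The set $C_j(x)$ consists of $x$ and of all vectors obtained from $x$ by one step in which a server of $U\setminus\{j\}$ sends a message to $j$.

**Lemma 4.4.** *For each $j\in U$ there is a function $g_j$ such that $g_j(y)\in\Lambda(P)$ for every point $P$ and every $y\in C_j(X_{-j}(P))$.*

*Proof.* Fix such a vector $y$, and let $P_0$ be the first point with $y\in C_j(X_{-j}(P_0))$. Call the sleepers and the servers of $U\setminus\{j\}$ the *survivors*. They include $c+f=N-f$ servers. Extend the prefix of $\alpha$ ending at $P_0$ as follows.

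1. If necessary, perform the step that takes $X_{-j}(P_0)$ to $y$. Its message to $j$ is not delivered.
2. Deliver to the sleepers all messages sent to them before $P_0$, in the order sent.
3. Crash the writer and the $f$ servers that are not survivors.

No message to a survivor is now in transit. Let the reader read registers $1,\dots,K$ in turn. By liveness there is a finite continuation $\gamma$ in which all these reads return. Only survivors take steps in $\gamma$, and every message received in $\gamma$ was sent in $\gamma$. Define $g_j(y)$ to be the tuple returned.

Now let $P$ be any point with $y\in C_j(X_{-j}(P))$. It is not earlier than $P_0$. Starting from $P$, bring $U\setminus\{j\}$ to $y$ by at most one step, whose message to $j$ is not delivered. Then repeat exactly the receipts of item 2, leaving all later messages to the sleepers in transit.

Every survivor is now in the state it had at the start of $\gamma$. Since channels may reorder messages, we can append $\gamma$. In the resulting execution the writer takes no step after $P$, and the reads return $g_j(y)$. Regularity gives $g_j(y)\in\Lambda(P)$. $\square$

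For $x=X_{-j}(P)$, define $G_j(x)=\{g_j(y):y\in C_j(x)\}$. This set depends only on $j$ and $x$. It is contained in $\Lambda(P)$, so it has at most two elements.

**Lemma 4.5.** *For every triple $(u,w,z)$ there are a point $P$ and a partition of $U$ into nonempty sets $U_1,U_2$ such that*
$$(u,z)\in G_j(X_{-j}(P))\ \text{ for } j\in U_1,\qquad (w,z)\in G_j(X_{-j}(P))\ \text{ for } j\in U_2 .$$

*Proof.* Consider the points from just before the write of $w$ for this triple until just after it. At such a point $P$, give each $j\in U$ the colour $g_j(X_{-j}(P))$. By Lemma 4.4, every colour is $(u,z)$ or $(w,z)$. All colours are $(u,z)$ at the first point and $(w,z)$ at the last.

If $u=w$, any of these points and any partition will do. If $u\ne w$ and both colours occur at some point, partition $U$ by colour there.

Otherwise there are consecutive points $P,P'$ with all colours $(u,z)$ at $P$ and all colours $(w,z)$ at $P'$. The move between them changes $X_{-j}$ for every $j$, so it changes the states of at least two servers of $U$. It therefore consists of a server $i\in U$ sending a message and another server $j\in U$ receiving it. Then $X_{-j}(P')\in C_j(X_{-j}(P))$, and so $(w,z)\in G_j(X_{-j}(P))$. Take the point $P$, with $U_2=\{j\}$ and $U_1=U\setminus\{j\}$. $\square$

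#### 4.3.3 Proof of Theorem 4.1

For each triple, fix a point and a partition as in Lemma 4.5. Fix also an ordering of $\mathcal V^K$. The *type* of a triple records its partition and, for each $j\in U$, whether the tuple named in the lemma is the first or the second element of $G_j(X_{-j}(P))$. There are at most $2^{2(c+1)}$ types. Hence some set $\Omega$ of triples of one type satisfies
$$\log_2|\Omega|\ge(K+1)D-2(c+1).$$

Choose $(u,w,z)$ uniformly from $\Omega$, and let $X$ be the state vector of $U$ at its point. As the type is fixed, $(u,z)$ is a function of $X_{-j}$ for each $j\in U_1$, and $(w,z)$ is a function of $X_{-j}$ for each $j\in U_2$. Both parts are nonempty, so $X$ determines the triple. Thus $H(X)=\log_2|\Omega|$.

Let $L$ be either part, and let $Y$ be the corresponding tuple, $(u,z)$ or $(w,z)$. Given $Y$, at most $|\mathcal V|$ triples remain, so $H(X\mid Y)\le D$. Conditioning does not increase entropy, so the chain rule gives
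$$\sum_{j\in L}H(X_j\mid X_{-j})=\sum_{j\in L}H(X_j\mid X_{-j},Y)\le\sum_{j\in U}H\big(X_j\mid (X_i)_{i<j},Y\big)=H(X\mid Y)\le D.$$
Therefore
$$\frac1{|L|}\sum_{j\in L}H(X_{-j})=H(X)-\frac1{|L|}\sum_{j\in L}H(X_j\mid X_{-j})\ \ge\ \log_2|\Omega|-\frac D{|L|}.$$
Finally $H(X_{-j})\le\sum_{i\in U}s_i-s_j$, and (1) follows. $\square$

**Remark 4.6 (FIFO channels).** Reordering was used only to append $\gamma$ in Lemma 4.4. Suppose that channels are FIFO, and that nothing is sent to the reader before its first invocation, as the proofs in [8] implicitly assume.

- Without gossip, the channels among the survivors are empty when $\gamma$ is appended. Theorem 4.1 and Corollary 4.2 hold unchanged.
- With gossip, take $F=\emptyset$, so that no message is in transit at any point. The same proofs then apply with $c=N-f$, and with $t$ and $\kappa$ changed accordingly. The total bound needs $f\ge2$, to ensure $N\ge c+2$. For $K=1$ its coefficient is at least $\frac{2N}{N-f+1}$, which still exceeds the bound of [8] for gossip.

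## 5 A Storage-Optimal Algorithm for a Single Writer

### 5.1 Statement of Theorem 5.1

**Theorem 5.1.** *There is a deterministic algorithm for one writer and $M-1$ readers that emulates $K$ regular registers, satisfies the liveness property, and has $s_i\le\kappa D+O(1)$ for every server $i$. The additive term depends only on $N,K,M$. The servers do not gossip.*

### 5.2 Informal Proof Sketch of Theorem 5.1

A server keeps a fraction $1/c$ of each value, and it has one spare area shared by all registers. A write first fills the spare area with more symbols of the old value. It then overwrites a fraction $1/t$ with the new value in a single step at each server. Any $c$ servers that took part in the first round always yield one of the two values.

A reader decodes if it is not disturbed. If it is disturbed forever, then the writer keeps running and can pass it a value bit by bit.

### 5.3 Formal Proof of Theorem 5.1

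#### 5.3.1 Requests, Small Registers and Pipes

Each server hosts a number of objects that is independent of $\mathcal V$. It sends messages only as replies to requests.

A client has at most one unanswered request for each object at each server, as in [5]. A further request is held at the client until the reply arrives. When a procedure ends, its held requests are dropped and its late replies are discarded. Thus the requests of a client to an object are applied in order, and a server keeps at most one pending reply for each client and object.

**Lemma 5.2.** *For any fixed finite domain, the servers can provide the $M$ clients with an atomic multi-writer register, or an atomic multi-writer snapshot object with a fixed number of components, using finitely many states. The implementations are deterministic and satisfy the liveness property.*

The proof is in Appendix A.

A *pipe* from one client to another is a variable with values in $\{\mathit{empty},0,1\}$. A client *pumps* by putting the next queued bit into each empty outgoing pipe and removing the bit from each full incoming pipe. Clients use pipes to exchange self-delimiting strings, which are either *questions* or *answers*. A question has a fresh serial number, which its answer repeats. Queues and serial numbers are kept at the clients. If two clients both pump infinitely often, every string queued between them arrives.

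#### 5.3.2 Cells

We use the two-version code of [19], arranged for $K$ registers. Let
$$b=\max\big(\lceil D/(ct)\rceil,\ \lceil\log_2(N(2t-1))\rceil\big).$$
Encode values with a Reed-Solomon code over $GF(2^b)$ of dimension $ct$ and length $N(2t-1)$. Any $ct$ distinct coordinates determine the value. Split the coordinates into $N$ blocks of length $2t-1$, and let $E_i(v)$ be the $i$th block of the codeword of $v$.

The *cell* of a server has a row of $t$ symbols for each register, one spare row of $t-1$ symbols, and a mark, which is *old* or *new*. *Window* $\ell$ is row $\ell$ followed by the spare row. Server $i$ accepts three requests.

- $\mathrm{store}(\ell,\mathit{old},v)$ overwrites window $\ell$ with $E_i(v)$ and sets the mark to *old*.
- $\mathrm{store}(\ell,\mathit{new},v)$ overwrites the first $c$ positions of window $\ell$ with those of $E_i(v)$ and sets the mark to *new*.
- $\mathrm{fetch}(\ell)$ returns window $\ell$ and the mark.

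A store is applied on receipt. For a fetch, the server remembers only $\ell$, and it sends the contents that the cell has when it replies. Symbols are therefore never buffered, and they occupy
$$(Kt+t-1)\,b=\kappa D+O(1)\ \text{ bits.}\tag{2}$$

Server $i$ *keeps* $v$ in $\ell$ if row $\ell$ holds the first $t$ symbols of $E_i(v)$. Initially all servers keep the initial values. Server $i$ *straddles* $(u,w)$ in $\ell$ if one of the following holds:

- its mark is *old* and window $\ell$ equals $E_i(u)$;
- its mark is *new*, and window $\ell$ agrees with $E_i(w)$ in the first $c$ positions and with $E_i(u)$ in the rest.

**Lemma 5.3.**

*(a) A store of $v$ on register $\ell$ makes the server keep $v$ in $\ell$. Stores on other registers preserve this.*

*(b) After $\mathrm{store}(\ell,\mathit{old},u)$, a server straddles $(u,w)$ in $\ell$ as long as every further store is $\mathrm{store}(\ell,\mathit{old},u)$ or $\mathrm{store}(\ell,\mathit{new},w)$.*

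*(c) Take replies to $\mathrm{fetch}(\ell)$ from $c$ servers. If each server keeps $v$ when it replies, then $v$ can be decoded. If each straddles $(u,w)$ when it replies, then one of $u,w$ can be decoded, and the marks tell which.*

*Proof.* Parts (a) and (b) follow from the definitions and $t\le c$. In the first case of (c), the rows contain $ct$ symbols of $v$. In the second case, let $n$ marks be *new*. If $n\ge t$, we have at least $ct$ symbols of $w$. Otherwise we have $c(2t-1)-nc\ge ct$ symbols of $u$. $\square$

#### 5.3.3 The Algorithm

Lemma 5.2 provides the following registers:

- two pipes between the writer and each reader;
- two bits $a_r,h_r$ for each reader $r$;
- a directory $Z=(Q_1,\dots,Q_K,\mathit{busy})$, initially holding arbitrary quorums and $\mathit{busy}=0$.

To *publish* a change, the writer writes $Z$ and then, for each $r$, reads $a_r$ and writes $h_r:=1-a_r$.

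**Write of $w$ to register $\ell$.** The writer remembers the current value of each register. Let $u$ be that of $\ell$.

1. Pump. Answer each question received with the current value of the register it names.
2. Request $\mathrm{store}(\ell,\mathit{old},u)$ at all servers, and wait for replies from a quorum $Q$. Publish $Q_\ell:=Q$ and $\mathit{busy}:=\ell$.
3. Request $\mathrm{store}(\ell,\mathit{new},w)$ at all servers, and wait for replies from a quorum $Q'$. Publish $Q_\ell:=Q'$ and $\mathit{busy}:=0$.

**Read of register $\ell$ by $r$.** Queue a question about $\ell$ for the writer. Then repeat:

1. Pump. If the answer has arrived, return it.
2. Read $h_r$ and copy it to $a_r$. Then read $Z$. Then obtain replies to $\mathrm{fetch}(\ell)$ from a quorum.
3. Read $h_r$. If it equals $a_r$, decode from $c$ replies sent by members of $Q_\ell$ and return the result. Use the second case of Lemma 5.3(c) if $\mathit{busy}=\ell$, and the first case otherwise.

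#### 5.3.4 Proof of Theorem 5.1

The storage bound follows from (2) and Lemma 5.2.

*Safety.* An answer is produced between its question and its receipt, so it is a legal result of the read.

Suppose instead that the test in step 3 succeeds. Let $\pi$ be the version of $Z$ that was read. The next write of $Z$, if any, comes after the reader set $a_r$. After that write, and before issuing another store, the writer makes $h_r$ differ from $a_r$. The two bits then differ until the reader writes $a_r$ again. Since the test succeeded, the replies reflect only stores issued before that next write of $Z$.

If $\pi$ has $\mathit{busy}=\ell$, the repliers in $Q_\ell$ straddle $(u,w)$ by Lemma 5.3(b). The write replacing $u$ by $w$ was in progress when $Z$ was read, so both values are legal.

Otherwise, let $v$ be the value of the write whose step 3 set $Q_\ell$, or the initial value if there is none. The only later store on $\ell$ that the replies can reflect is $\mathrm{store}(\ell,\mathit{old},v)$. So the repliers in $Q_\ell$ keep $v$. When $Z$ was read, the write of $v$ was either in progress or the last one completed on $\ell$. Hence $v$ is legal.

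*Liveness.* A write waits only for quorums and for the registers of Lemma 5.2, so it terminates. Suppose that a read of a client that does not crash runs forever. If there are infinitely many writes, both clients pump infinitely often and the answer arrives. Otherwise $h_r$ is eventually constant and the test succeeds. Both cases are contradictions. $\square$

## 6 A Storage-Optimal Randomized Algorithm for Many Writers

### 6.1 Statement of Theorem 6.1

**Theorem 6.1.** *There is a randomized algorithm for $M$ clients, all of which may read and write concurrently, that emulates $K$ atomic registers and has $s_i\le\kappa D+O(1)$ for every server $i$. The additive term depends only on $N,K,M$. Atomicity and the storage bound hold in every execution, and liveness holds with probability one against an adaptive adversary. The servers do not gossip.*

Corollary 4.2 applies to this class of algorithms when $M\ge2$, so the cost is optimal up to the additive term. Coins are used only for the following lemma, which is proved in Appendix B.

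**Lemma 6.2.** *For any fixed finite set, the servers can provide the $M$ clients with an atomic read-modify-write variable over that set, using finitely many states. It satisfies the liveness property with probability one.*

### 6.2 Informal Proof Sketch of Theorem 6.1

The clients use a small shared variable to agree on one write at a time. Agreement does not suffice, because the chosen writer may crash while it alone knows its value. The other clients must then be able to restore the old value. They cannot tell a crashed writer from a slow one, so they might undo every write forever.

To prevent this, clients pass pending values to one another through pipes. Eventually every client that keeps running knows every pending value that any such client knows. From then on, they finish that write instead of undoing it. The servers never need room for more than one update.

### 6.3 Formal Proof of Theorem 6.1

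#### 6.3.1 The Coordinator

The *coordinator* is one variable as in Lemma 6.2. An operation on it is an *access*, which we regard as occurring at its linearization point. The coordinator holds:

- quorums $Q_1,\dots,Q_K$, initially arbitrary;
- for each client $p$, an entry $op[p]$ that is *idle* or gives the kind and register of an operation that $p$ has *posted*;
- the current *job*, if any, and the owner of the previous job;
- a pipe for each ordered pair of distinct clients;
- *change bits* for each client: one that is set whenever a stage (defined below) ends, and one for each $p$ that is set whenever $p$ posts a write.

Its size is independent of $\mathcal V$.

A job has an owner $o$, the kind and register $\ell$ copied from $op[o]$ when the job starts, and a *mode*. The mode is initially *prepare*, and may later be *forward* or *back*. A *stage* is an uninterrupted period that one job spends in one mode. A stage ends in one of two ways.

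- A *reversal* changes the mode from *forward* to *back*, or from *back* to *forward*.
- A *completion with quorum $Q$* sets $Q_\ell:=Q$. If a write job is in mode *prepare*, the completion moves it to mode *forward*. Every other completion ends the job. A completion in mode *forward* also sets $op[o]$ to *idle*, and we say that the write *commits*.

For the analysis, let $val_\ell$ be the value of the last committed write on $\ell$, or the initial value if there is none.

Each client $r$ has local variables $copy_r[p]\in\mathcal V\cup\{\bot\}$, initially $\bot$. Every access by $r$ performs the following atomically.

1. It reads and clears the change bits of $r$. For each $p\ne r$ that has posted a write since the previous access, $r$ sets $copy_r[p]:=\bot$, withdraws its earlier question about $p$, and queues a new question about $p$ for all other clients.
2. It performs the post, reversal or completion that $r$ requests, if any, subject to the rule in Section 6.3.2. On posting a write, $r$ sets $copy_r[r]$ to its value. On posting a read of $\ell$, it queues a question about register $\ell$ for all clients. Strings addressed to $r$ itself arrive at once.
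3. It pumps. An answer to a question about $p$ that has not been withdrawn is placed in $copy_r[p]$.
4. For each $p$ with $copy_r[p]\ne\bot$, $r$ answers all unanswered questions about $p$ with that value. If this access completed a stage on $\ell$, $r$ answers all unanswered questions about register $\ell$ with the value it stored in that stage.
5. If the pending read of $r$ has been answered, it sets $op[r]$ to *idle*. If there is no job, it starts one for the next client in cyclic order whose entry is not *idle*, if there is such a client.

#### 6.3.2 The Algorithm

Servers have the cells of Section 5.3.2, with one *link bit* added for each client. The request $\mathrm{link}$ sets the caller's bit. A store *succeeds* only if the caller's bit is set, and it then clears all link bits of the cell. Otherwise it has no effect. The reply reports which case occurred. This is the usual load-link/store-conditional rule.

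To perform an operation, client $r$ posts it and then makes *attempts* repeatedly. As soon as an access leaves $op[r]$ *idle*, the client abandons its attempt and returns. A read returns the first answer it received.

**An attempt by $r$.**

1. Access the coordinator. Note the owner $o$, the register $\ell$, the mode and $Q_\ell$. The current stage is the *stage of the attempt*.
2. If the mode is *forward* and $copy_r[o]\ne\bot$, put $y:=copy_r[o]$ and go to step 3. Otherwise obtain replies to $\mathrm{fetch}(\ell)$ from a quorum, decode $y$ from $c$ replies sent by members of $Q_\ell$, and access the coordinator again.
   - In mode *prepare*, decode by the first case of Lemma 5.3(c).
   - In the other modes, decode by the second case. If $y$ is decoded as the new value, set $copy_r[o]:=y$ at this access. If $y$ is decoded as the old value in mode *forward*, or as the new value in mode *back*, use this access to reverse, and end the attempt.
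3. Let $d=\mathit{new}$ in mode *forward*, and $d=\mathit{old}$ otherwise. For every server in parallel, repeat the following until the store succeeds: link and await the reply; access the coordinator; request $\mathrm{store}(\ell,d,y)$ and await the reply. The accesses of these loops are served one at a time, in order of request.
4. When stores have succeeded at a quorum $Q$, stop the loops and request a completion with $Q$.

**Rule.** If any access after step 1 finds, from the change bit, that the stage of the attempt has ended, then the attempt ends there. That access performs no reversal or completion and makes no use of $y$.

The *stage of a store* is the stage of the attempt that issued it.

#### 6.3.3 Safety

**Lemma 6.3.** *At each server, stores succeed in nondecreasing order of their stages.*

*Proof.* Let store $S$ succeed before store $S'$. The link preceding $S'$ was applied after $S$, since otherwise $S$ would have cleared the bit. The access between that link and $S'$ found the stage of $S'$ still current. By then the stage of $S$ had already begun. $\square$

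**Lemma 6.4.** *The following hold at all times. For a job on register $\ell$, $u$ denotes $val_\ell$ during the job, and $w$ denotes the value of its write, if it is a write job.*

*(a) If $copy_r[p]\ne\bot$ after an access by $r$, it is the value of the last write that $p$ posted up to that access.*

*(b) Every store of a forward stage is $\mathrm{store}(\ell,\mathit{new},w)$. Every store of any other stage is $\mathrm{store}(\ell,\mathit{old},u)$.*

*(c) If the current job is on $\ell$ and is in mode forward or back, all servers of $Q_\ell$ straddle $(u,w)$ in $\ell$. Otherwise all servers of $Q_\ell$ keep $val_\ell$ in $\ell$.*

*Proof.* We use induction over the events of the execution. All three statements hold initially.

A decoded value is used only if its fetch lies between two accesses in the same stage. By (c) and Lemma 5.3(c), it is then correct: it is $u$ in mode *prepare*, and otherwise it is $u$ or $w$, as the marks indicate.

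For (a), a copy comes from the client's own post, from decoding, or from an answer. The first case is immediate. In the second, the owner's write is still pending, so it is the owner's last posted write. In the third, the answering access lies between the accesses at which $r$ asked and received. The question was not withdrawn, so $p$ posted no write in that interval, and (a) for the answering access applies. Finally, any new post by $p$ erases the copy at the next access by $r$.

Statement (b) follows, since $y$ is either correctly decoded or taken from a correct copy.

For (c), let $\sigma$ be the stage whose completion last set $Q_\ell$. Each server of $Q_\ell$ accepted a store of stage $\sigma$. By Lemma 6.3, it has since accepted only stores of $\sigma$ or of later stages.

Suppose that the current job is on $\ell$, in mode *forward* or *back*. Then $\sigma$ is the *prepare* stage of this job, and all later stages belong to this job. Apply (b) and Lemma 5.3(b).

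Otherwise $\sigma$ ended its job, and the only possible later stage on $\ell$ is a current *prepare* stage. By (b), the stores of both stages carry the present value $val_\ell$. Apply Lemma 5.3(a). If $Q_\ell$ has never been set, the same argument starts from the initial cells. $\square$

Linearize a write when it commits. This happens at most once, after it is posted and before it returns. Linearize a read immediately after the completion at which its answer was produced. That completion lies between the read's post and its return. By Lemma 6.4(b), the answer equals $val_\ell$ just after the completion. The memory is therefore atomic.

#### 6.3.4 Liveness

Fix a fair execution with at most $f$ server crashes, in which every access by a client that does not crash terminates. By Lemma 6.2, the last condition holds with probability one.

Suppose that an operation of a client $p$ that does not crash never returns. Let $I$ be the set of clients that make infinitely many accesses. An attempt never needs replies from more than a quorum to reach its next access, so $p\in I$. Consider the execution after $p$ has posted and all clients outside $I$ have made their last access. There is always a job, since $op[p]$ never becomes *idle*.

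**Lemma 6.5.** *If a posted write of $o$ never commits, and some $q\in I$ holds its value in $copy_q[o]$ after an access at or after the post, then eventually all clients of $I$ hold it permanently.*

*Proof.* Client $o$ posts nothing further, so these copies are never erased. If $o\in I$, it holds its own value. Each $r\in I\setminus\{o,q\}$ asks $q$ about $o$ at its first access after the post, and it never withdraws the question. Both clients pump infinitely often, so the question and its answer arrive. $\square$

**Lemma 6.6.** *Every stage ends, and every job ends.*

*Proof.* Suppose that a stage $\sigma$ lasts forever. An operation posted during $\sigma$ cannot return, because that requires a later completion. An attempt begun during $\sigma$ can end only by ending $\sigma$ or by the return of its operation. So the execution contains finitely many attempts.

Each attempt has at most one successful store at each server. Hence, from some time on, no link bit is cleared. Client $p$ eventually begins an attempt in $\sigma$. This attempt either reverses, or succeeds in storing at a quorum and completes. Either way $\sigma$ ends, a contradiction.

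Suppose now that a job lasts forever. Then it is reversed infinitely often. A client of $I$ that reverses from *back* to *forward* has just set its copy of the owner's value. By Lemma 6.5, all clients of $I$ eventually hold that value. An attempt begun after this time in mode *forward* skips the fetch and cannot reverse. Each of the finitely many earlier attempts reverses at most once. This is a contradiction. $\square$

*Proof of Theorem 6.1.* Jobs are assigned in cyclic order, so by Lemma 6.6 infinitely many of them belong to $p$.

If the operation of $p$ is a write, Lemma 6.5 with $q=o=p$ shows that all of $I$ eventually hold its value. A job of $p$ that starts after this time is never reversed, so it ends with a commit.

If the operation is a read, all of $I$ eventually receive its question. A later job of $p$ is completed by a member of $I$, which answers the question. The answer reaches $p$.

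In both cases the operation returns, a contradiction. This proves liveness. Atomicity was proved in Section 6.3.3, and the storage bound follows from (2) and Lemma 6.2. $\square$

## 7 Concluding Remarks

In the model of Section 3, the optimal total storage cost is $N\kappa D\pm O(1)$ for deterministic single-writer regular memory, and also for randomized multi-writer atomic memory. So no lower bound whose coefficient grows with the number of active writes can apply to all randomized algorithms while charging only the servers.

Three matters are not settled here.

- We do not determine the cost of deterministic multi-writer algorithms. Theorem 6.1 needs coins to implement the coordinator.
- For FIFO channels with gossip, there is a gap between Remark 4.6 and our upper bounds.
- Our algorithms optimize server storage alone. They may use many rounds, and a client may hold many values.

## Appendix A: Proof of Lemma 5.2

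A *safe bit* has one writer and one reader. A read that overlaps no write returns the last bit written, and any other read may return either bit. We use the following classical result.

**Fact A** ([12, 13, 1]). *For a fixed number of processes and a fixed finite domain, atomic multi-writer registers, and atomic multi-writer snapshot objects with a fixed number of components, have deterministic wait-free implementations from finitely many safe bits.*

It remains to implement a safe bit. We use labels in the style of [2], with the request discipline of Section 5.3.1.

There are $2N(2N+1)+1$ labels. A *record* consists of a bit, a label, and a list of at most $2N$ labels. Each server holds one record, and all servers start with the same record.

To write, the writer forms a set $E$ of at most $2N$ records. For each server, $E$ contains the last record that the server acknowledged (initially the starting record), and the unanswered record sent to it, if any. At most $2N(2N+1)$ labels occur in these records and their lists. The writer forms a new record $\rho$ from the new bit, a label that does not occur there, and the list of the labels of the records in $E$. It asks all servers to replace their records by $\rho$, and it waits for a quorum.

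To read, the reader collects records from a quorum. It returns the bit of a collected record whose list contains the label of every different collected record. If there is none, it returns $0$.

Suppose that the read overlaps no write. If no write precedes it, all records equal the starting record. Otherwise let $\rho$ and $E$ belong to the last write. Every server holds a record of $E\cup\{\rho\}$, and a quorum holds $\rho$. So the reader collects $\rho$, and $\rho$ passes the test. No record of $E$ passes, because none lists the label of $\rho$. The read is therefore correct. Both operations wait only for a quorum, so they terminate. $\square$

## Appendix B: Proof of Lemma 6.2

We use Plotkin's bounded form of Herlihy's universal construction [11].

**Fact B** ([17]). *For a fixed number of processes, every finite-state object has a wait-free atomic implementation from finitely many bits and finitely many resettable binary consensus objects. A consensus object is reset only when no other operation on it is in progress.*

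By Lemma 5.2, it suffices to implement such a consensus object from a finite snapshot object. We adapt the random walk of Aspnes [4]. We give the proof because probabilistic guarantees do not automatically survive the replacement of atomic objects by linearizable implementations [10].

**Protocol.** The possible proposals are $+1$ and $-1$. The snapshot has a flag for each sign and a counter modulo $10M+1$ for each client. A reset clears all components. A client first raises the flag of its proposal. It then repeatedly scans, computes the sum $C$ of the counters as an integer in $[-5M,5M]$, and follows the first applicable rule.

1. If $|C|\ge4M$, decide the sign of $C$.
2. If only one flag is raised, add that sign to its own counter.
3. If $|C|>2M$, add the sign of $C$.
4. Add a uniformly random sign.

We consider the period between two resets, and we call each addition a *vote*. Each client has at most one vote whose scan has occurred but which has not yet taken effect.

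**Range.** During a period in which the true sum is at least $4M$, scans produce no votes, so at most $M$ votes take effect. The same holds for sums at most $-4M$. By induction the true sum stays in $[-5M,5M]$, and every scan computes it correctly.

**Validity and agreement.** A vote has a given sign only if the flag of that sign is raised. So a decided sign was proposed. Consider the first scan with $|C|\ge4M$, say with $C\ge4M$. At most $M$ votes from earlier scans take effect after it. By induction, every later scan sees $C\ge3M$ and produces no negative vote. Hence all decisions are $+1$.

**Termination.** Let $C^*$ be the sum of the votes whose signs have been chosen, whether or not they have taken effect. It is determined by the execution so far, independently of how snapshot operations are linearized. It always differs from the true sum by at most $M$, so $|C^*|\le6M$.

Take any finite prefix in which some vote has been chosen. By symmetry, assume that $C^*\ge0$ and that some chosen vote is positive. Then the positive flag is raised. Suppose that the next $8M+1$ coins of this object, or as many as are tossed, are all $+1$.

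Scans that began within the prefix produce at most $M$ further votes. Consider the next $8M+1$ votes, in the order in which they are chosen. By induction, all those that come from later scans are positive. Indeed, while this holds we have $C^*\ge-M$. So each later scan sees $C\ge-2M$ and the positive flag, and none of rules 2 to 4 gives $-1$.

If all $8M+1$ votes were chosen, then $C^*$ would reach at least $(7M+1)-M>6M$, which is impossible. So after every such prefix, with conditional probability at least $2^{-(8M+1)}$, at most $8M$ more votes are chosen. Applying this to successive groups of $8M+1$ votes shows that the number of votes is finite with probability one.

A client that does not crash keeps voting until it decides, so it decides with probability one. An execution contains only countably many periods between resets. Hence, with probability one, all proposals of such clients terminate, and Fact B completes the proof. $\square$
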